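# Sparse Linear Systems Observed Via Non-Smooth Channels: Decoupling into a Gaussian Channel and a Residue

Claude

*Autonomous unpublished manuscript*

***Abstract*—An i.i.d. vector over a finite integer alphabet is multiplied by a random matrix and observed through a bank of identical independent channels. Nothing is assumed about the channel, which may depend on the system size. The matrix has independent symmetric entries in {0, ±1}. Their probabilities of being nonzero are bounded away from one and have constant row and column sums, but are otherwise arbitrary. For a bounded number of outputs per input, the mutual information per symbol is determined to within O(1/log Γ), where Γ is the mean row weight, uniformly over all channels and all such patterns. The formula minimizes over a signal-to-noise ratio and an integer modulus. If the minimizing scalar channel is asymptotically unique and a vanishing fraction of the symbols is disclosed, a decoupling principle follows: almost every symbol is effectively seen through a scalar Gaussian channel, together with its exact residue modulo that integer. The residue cannot be omitted in general. For a fixed channel satisfying continuity and growth conditions, the classical replica formula is obtained for every finite-variance input and every randomly signed biregular pattern of growing degree, whatever its cycles.**

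## I. Introduction

Suppose a vector $\boldsymbol X$ is to be inferred from separate noisy readings of the entries of $\underline{\boldsymbol S}\boldsymbol X$, where $\underline{\boldsymbol S}$ is a known random matrix. For Gaussian noise, the replica calculations of Tanaka [1] and of Guo and Verdú [2] predicted that each symbol behaves as if it were sent alone over a scalar Gaussian channel. Montanari and Tse [3] gave the first proof of Tanaka's formula, for sparse matrices and small loads.

Guo and Wang [4] asked whether this decoupling holds for an arbitrary channel. They obtained a scalar Gaussian channel again, with a signal-to-noise ratio (SNR) governed by the score function (see also [5]). Their argument requires a smooth channel, a factor graph without short cycles, and a unique fixed point of density evolution.

The last requirement has since been removed for dense matrices. This was done for Gaussian noise in [6], [7], and for general channels by Barbier, Krzakala, Macris, Miolane and Zdeborová [8], whose theorem is the closest to the present work. There the channel is fixed, acts on the normalized output, and is almost everywhere continuous. Homogeneous sparse ensembles with Gaussian noise were reduced to dense ones in [9]. General graphs of large degree have recently been treated for spin glasses, at high temperature [10] or under vertex transitivity [11].

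Continuity excludes natural channels. With integer inputs, a receiver may see a parity, a low-order bit of a converter, or an exact count. Such observations have been studied separately, in linear source coding [12], group codes [13], and pooled data [14], [15]. Optimizations over subgroups or partitions appear in [13]–[15].

This paper gives one formula for all channels when the input alphabet is a finite set of integers. Only one new effect appears: the receiver may learn the residues of the symbols modulo some integer. The remaining uncertainty is that of a Gaussian channel. The formula allows any number of fixed points. It holds for every sparsity profile with constant row and column sums and probabilities bounded away from one, with no condition on cycles, expansion or symmetry. The results concern optimal inference, and no claim is made about efficient algorithms.

The proof changes one row at a time, as in [6]. It obtains regularity at the minimizer of a penalized problem, an idea from the Hamilton–Jacobi method [16]. It also uses the fact that local averages on a graph of large degree have low complexity (cf. [17]). The main additional step is to minimize over the *input distribution* as well. This replaces concentration with respect to the input, which is hard to establish when one symbol can alter all adjacent outputs completely.

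## II. Model and Formulation

### A. Linear System

Let $X_1,\dots,X_K$ be i.i.d. with distribution $P$, and let $\underline{\boldsymbol S}$ be an independent $L\times K$ matrix with rows $\boldsymbol S_l$. Put $W_l=\boldsymbol S_l\cdot\boldsymbol X$. Given $(\boldsymbol X,\underline{\boldsymbol S})$, the outputs, or *chips*, are independent with
$$Y_l\sim f(\cdot\,|\,W_l).$$

Except in Theorem 3, $P$ has finite support $\mathcal X\subset\mathbb Z$ with at least two points. After dividing by a common factor we may take $\gcd\mathcal X=1$. The channel $f$ is any transition kernel from $\mathbb Z$ to a standard Borel space. The matrix is left unnormalized, since a common scale factor can be absorbed in $f$.

Write $\rho=\mathsf EX^2$, $M=\max\mathcal X-\min\mathcal X$ and $\mathcal M=\{0,\dots,M\}$. The residue of $x$ modulo $m$ is $[x]_m$, with $[x]_0=x$. Logarithms are natural.

### B. Random Ensemble and Large-System Limit

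The entries $S_{lk}$ are independent. Each equals $+1$ or $-1$ with probability $p_{lk}/2$ apiece, and is zero otherwise. With $\alpha=L/K$, we assume
$$\sum_k p_{lk}=\Gamma,\qquad \sum_l p_{lk}=\alpha\Gamma,\qquad \alpha\le\bar\alpha, \tag{1}$$
$$p_{lk}\le1-\kappa\quad\text{for some }\kappa>0. \tag{2}$$

The choice $p_{lk}=\Gamma/K$ is the doubly Poisson ensemble of [4], without its column normalization. Randomly thinning any biregular graph gives another example. In the *large-system limit*, $\Gamma\to\infty$ with $P,\kappa,\bar\alpha$ fixed. The size, the profile and the channel may vary in any way.

## III. Main Results

The scalar channel for a symbol is
$$Z_{m,\eta}=\big(\sqrt\eta\,X+N,\ [X]_m\big),\qquad m\in\mathcal M,\ \eta\ge0,$$
where $X\sim P$ and $N\sim\mathcal N(0,1)$. Thus $m=1$ gives the Gaussian channel and $m=0$ gives perfect knowledge. Put $i_m(\eta)=I(X;Z_{m,\eta})$.

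The scalar problem for a chip is as follows. For $m\ge1$, let $R$ be a uniform residue class modulo $m$, and let $\lfloor u\rceil_R$ be the member of $R$ nearest to $u$. With independent standard Gaussians $G_0,G_1$ and $0\le v\le\rho$, set
$$W=\Big\lfloor\sqrt{\Gamma(\rho-v)}\,G_0+\sqrt{\Gamma v}\,G_1\Big\rceil_R,\qquad Y\sim f(\cdot|W),$$
$$j_m(v)=I(W;Y\,|\,G_0,R).$$
Let $j_0=0$, and define
$$\varphi_m(r)=\sup_{0\le v\le\rho}\Big\{j_m(v)-\frac{rv}2\Big\},$$
$$\Phi(m,\eta)=i_m(\eta)+\alpha\varphi_m(\eta/\alpha),\qquad \Phi^*=\inf_{m\in\mathcal M,\ \eta\ge0}\Phi(m,\eta).$$

**Theorem 1:** Assume (1), (2) and $\Gamma\ge2$. There is a constant $C=C(P,\kappa,\bar\alpha)$ such that, for every channel $f$,
$$\Big|\frac1K I(\boldsymbol X;\boldsymbol Y|\underline{\boldsymbol S})-\Phi^*\Big|\le\frac{C}{\log\Gamma}.$$

Let $\pi_{m,\eta}$ be the law of the random posterior $P_{X|Z_{m,\eta}}$, and let $d$ be the Wasserstein distance between laws on the probability simplex. Call $(m^*,\eta^*)$ the *asymptotically unique minimizer* if, along every subsequence, any pairs with $\Phi(m,\eta)-\Phi^*\to0$ satisfy $\pi_{m,\eta}\to\pi_{m^*,\eta^*}$. This excludes ties between different scalar channels, but allows other local minima.

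**Theorem 2:** Assume (1), (2), and that $(m^*,\eta^*)$ is the asymptotically unique minimizer. Disclose each symbol independently with probability $(\log\Gamma)^{-1/2}$. Let $\mu_k$ be the posterior of $X_k$ given $\boldsymbol Y$, $\underline{\boldsymbol S}$ and the disclosed symbols. Then, in the large-system limit,
$$\frac1K\sum_{k}d\big(\mathrm{law}(\mu_k),\pi_{m^*,\eta^*}\big)\to0.$$

In the doubly Poisson ensemble all terms of the sum are equal, so the conclusion holds for every $k$. The disclosure, a device used in [18], removes ambiguities such as the global sign when $P$ and $f$ are even.

*Examples.* Let $\mathcal X=\{0,1\}$. For $Y=[W]_2$, the formula becomes $\min\{H(X),\alpha\log2\}+o(1)$, as in linear source coding. For $Y=W$ and $\alpha=c/\log\Gamma$, it becomes $\min\{H(X),c/2\}+o(1)$, as in pooled data. The parity channel also shows that (2) cannot be dropped: if every $p_{lk}=1$, all chips carry the same bit.

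Both parts of $Z_{m,\eta}$ can matter at once. Let $X$ be uniform on $\{-1,0,1\}$, let $\alpha=1$, and let
$$Y=\big([W]_2,\ W/\sqrt\Gamma+N\big).$$
Then $j_2(v)\to\frac12\log(1+v)$ uniformly, and $j_1(v)-j_2(v)\to\log2$ for $v>0$. Since $i_2-i_1\le H([X]_2)<\log2$, the minimizer has $m^*=2$. Its SNR is the unique solution of
$$1/\eta=1+\tfrac23\,\mathrm{mmse}(\eta),$$
where mmse refers to equiprobable $\pm1$ inputs. The receiver learns which symbols are zero, and sees the signs of the others at a finite SNR. No Gaussian channel alone behaves in this way.

For a fixed continuous channel the residue disappears, and neither (2) nor an integer alphabet is needed. Call a channel with real input *regular* if there is a law $f_0$ such that:

1. $D(u)=\mathrm{KL}(f(\cdot|u)\|f_0)\le C(1+u^2)$ for all $u$;
2. $D$ is continuous, and $u\mapsto f(\cdot|u)$ is continuous in total variation, at almost every $u$.

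Gaussian channels, finite interval quantizers, and Poisson channels with continuous intensity of at most quadratic growth are regular.

**Theorem 3:** Let $P$ be any nondegenerate law on $\mathbb R$ with $\rho<\infty$. Let $Y_l\sim f(\cdot|W_l/\sqrt\Gamma)$ for a fixed regular channel $f$. Assume (1), with $p_{lk}\in[0,1]$. As $\Gamma\to\infty$,
$$\frac1KI(\boldsymbol X;\boldsymbol Y|\underline{\boldsymbol S})-\inf_{\eta\ge0}\sup_{0\le v\le\rho}\Big\{i(\eta)+\alpha j(v)-\frac{\eta v}2\Big\}\to0. \tag{3}$$
Here $i(\eta)=I(X;\sqrt\eta X+N)$ and $j(v)=I(U;Y|G_0)$, with $U=\sqrt{\rho-v}\,G_0+\sqrt v\,G_1$ and $Y\sim f(\cdot|U)$.

Taking $p_{lk}\in\{0,1\}$ shows that every biregular pattern of growing degree, with random signs, attains the dense formula of [8].

## IV. Proof

### A. Notation and Reductions

We prove Theorem 1 with some side information, for use in Theorem 2. Fix $q:\mathcal X\to(0,1)$. A *test* of $X$ is a bit $T$ with conditional mean $q(X)$. Suppose an independent test of each $X_k$ is observed with probability $e_k$, and let $\boldsymbol T$ collect these observations. Define
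$$\Phi_e(m,\eta)=\Phi(m,\eta)+e\,I(X;T|Z_{m,\eta}),\qquad\Phi_e^*=\inf\Phi_e.$$

Throughout, put
$$\lambda=\log\Gamma,\quad\delta=\lambda^{-4},\quad\sigma=\lambda^{-6},\quad\tau=\Gamma^{-0.49},\quad a_{lk}=p_{lk}/\Gamma\le1/\Gamma.$$
Constants $c,C>0$ depend only on $P,\kappa,\bar\alpha,q$. A quantity is *negligible* if its absolute value is at most $C\Gamma^{-c}$, and $\varepsilon$ denotes any such quantity. It stays negligible when multiplied by a fixed power of $\lambda$.

**Proposition 1:** Under (1) and (2), for every $(m,\eta)$,
$$\sum_k\Phi^*_{e_k}-\frac{CK}\lambda\le I(\boldsymbol X;\boldsymbol Y,\boldsymbol T|\underline{\boldsymbol S})\le\sum_k\Phi_{e_k}(m,\eta)+\frac{CK}\lambda.$$

Theorem 1 is the case $e_k=0$. We may take $\Gamma$ large. Since $\mathsf EW_l^2=\rho\Gamma$, each chip carries at most $C\lambda$ nats, and likewise $j_m\le C\lambda$. If $\alpha\le\lambda^{-2}$, the middle term is therefore $\sum_ke_kI(X;T)+O(K/\lambda)$, and $\Phi_e^*=eI(X;T)+O(1/\lambda)$. So assume $\alpha\ge\lambda^{-2}$.

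*1) Bounded likelihood ratios.* We may assume
$$f(\cdot|w)\le\Gamma^3f(\cdot|w')\quad\text{for all }w,w'. \tag{4}$$
To arrange this, clip the channel input to the integers in $[-\Gamma,\Gamma]$, and with probability $1/\Gamma$ replace it by a uniform such integer. Let $E_l$ record the old and new inputs when they differ, and be blank otherwise. They differ with probability at most $C/\Gamma$, so the second moment bound makes $H(E_l)$ negligible. Given all the $E_l$, the old and new outputs carry the same information. Thus the information per chip changes negligibly. The same holds for $j_m(v)$, uniformly in $v$.

By (4), the capacity of $f$ is at most $3\lambda$.

*2) Continuity.* A negligible change in the law of a pair $(W,V)$, in total variation, changes $I(W;Y|V)$ negligibly. To see this, write the two laws as mixtures sharing a component of weight $1-\varepsilon$, condition on the mixture label, and use the capacity bound.

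*3) Concavity.* The function $j_m$ is nondecreasing, because conditioning on more of the input reduces the remaining information. It is also concave. Split the Gaussian input into $n$ i.i.d. summands $\xi_1,\dots,\xi_n$. By exchangeability,
$$I(\xi_s;Y|\xi_{<s},R)=I(\xi_s;Y,\xi_{<s}|R)$$
increases with $s$. This gives concavity on rational multiples of $\rho$, and monotonicity extends it to $[0,\rho]$. Taking a left derivative, for every $v\in(0,\rho]$ there is $r$ with
$$j_m(v)=\varphi_m(r)+rv/2,\qquad0\le r\le6\lambda/v. \tag{5}$$

*4) Gaussian observations.* Let $\mathcal G_m$ list the indicators of the residue classes modulo $m$ that meet $\mathcal X$. Let $\mathcal G$ consist of the identity function $\mathrm{id}$ and all the lists $\mathcal G_m$, $m\in\mathcal M$. For a nonnegative array $h$, let
$$\boldsymbol O_h=\big(\sqrt{h_{kg}}\,g(X_k)+N_{kg}\big)_{k\le K,\ g\in\mathcal G},$$
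with independent standard Gaussian noises. Independent observations at levels $h$ and $h'$ are equivalent to one at level $h+h'$.

For any prior and any other data $\mathcal D$, the function $J(h)=I(\boldsymbol X;\mathcal D,\boldsymbol O_h)$ satisfies [19], [20]
$$\partial_{kg}J=\tfrac12\mathsf E\,\mathsf{var}_\mu\, g(x_k),\qquad
\partial_{kg}\partial_{k'g'}J=-\tfrac12\mathsf E\big[\mathsf{cov}_\mu(g(x_k),g'(x_{k'}))^2\big], \tag{6}$$
where $\mu$ is the posterior. Also, when $\boldsymbol X\sim\mu$, the Gaussian capacity bound gives
$$I(\boldsymbol X;\boldsymbol O_h)\le\tfrac12\sum_{k,g}h_{kg}\,\mathsf{var}_\mu\, g(x_k). \tag{7}$$

### B. A Single Chip

Fix a chip and drop its index, writing $a_k$, $p_k$ and $\boldsymbol S$. For a law $\mu$ on $\mathcal X^K$, draw $\boldsymbol x,\boldsymbol x'$ from $\mu$, independently of each other and of $\boldsymbol S$. With $W=\boldsymbol S\cdot\boldsymbol x$, define
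$$\mathcal J(\mu)=I(W;Y|\boldsymbol S),\qquad v_g=\sum_ka_k\mathsf{var}_\mu\, g(x_k),\qquad v=v_{\mathrm{id}},$$
$$u_n=\sum_{g\in\mathcal G_n}v_g=\sum_ka_k\mathsf P\{[x_k]_n\ne[x_k']_n\}.$$
Note that $v\ge u_0/2$.

Call $\mu$ *typical* for the chip if
$$\max_{s\in\mathcal X}\Big|\sum_ka_k\mu(x_k=s)-P(s)\Big|\le\Gamma^{-0.1},$$
$$\sum_{k,k'}a_ka_{k'}\sum_{g,g'}\mathsf{cov}_\mu(g(x_k),g'(x_{k'}))^2\le\Gamma^{-0.9}.$$
In that case $v_0:=\min(v,\rho)=v+O(\Gamma^{-0.1})$.

**Lemma 1:** Let $\mu$ be typical and $1\le m\le M$.

(a) If every $[x_k]_m$ is deterministic under $\mu$, then $\mathcal J(\mu)\le j_m(\min(v+\sigma,\rho))+\varepsilon$.

(b) If $u_n\ge\delta$ for every $n\in\mathcal M$ that does not divide $m$, including $n=0$, then $\mathcal J(\mu)\ge j_m(v_0-\sigma)-\varepsilon$.

*Proof:* **Step 1: good samples.** Write $\bar g_k=\mathsf E_\mu g(x_k)$ and $\tilde g_k=g-\bar g_k$. For the identity, write $\bar x_k$ and $\tilde x_k$. Let $\mathcal A$ be the set of $\boldsymbol x$ for which, for every $g$, the sums
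$$\sum a_kg(x_k),\qquad\sum a_k\tilde g_k(x_k)^2,\qquad\sum a_k\bar g_k\tilde g_k(x_k)$$
are within $\Gamma^{-0.1}$ of their means. The list $\mathcal G_0$ spans all functions on $\mathcal X$, so Cauchy–Schwarz bounds each variance by $C\Gamma^{-0.45}$. Hence $\mu(\mathcal A^c)$ is negligible.

From now on, sample from $\mu(\cdot|\mathcal A)$, keeping the numbers $\bar g_k,v,u_n$ unchanged. This changes $\mathcal J$ negligibly.

Call a pair $(\boldsymbol x,\boldsymbol x')$ *good* if $|\sum a_k\tilde g_k(x_k)\tilde g_k(x_k')|\le\Gamma^{-0.1}$ for all $g$. Under $\mu\otimes\mu$, each such sum has second moment at most $\Gamma^{-0.9}$. A pair therefore fails to be good with probability at most $C\Gamma^{-0.7}$. For a good pair, up to errors $O(\Gamma^{-0.1})$,
$$\sum a_k\tilde x_k^2=v_0,\qquad\sum a_k\tilde x_k\tilde x_k'=0,\qquad\sum a_k\mathbf 1\{[x_k]_n\ne[x'_k]_n\}=u_n. \tag{8}$$

The characteristic function of the row is $\psi(\boldsymbol t)=\prod_k(1-p_k+p_k\cos t_k)$. For a scalar $t$, let $\|t\|$ be its distance to $2\pi\mathbb Z$. By (2), $|1-p_ku|\le1-\kappa p_ku$ for $0\le u\le2$. Therefore
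$$|\psi(\boldsymbol t)|\le\exp\Big(-c\Gamma\sum a_k\|t_k\|^2\Big). \tag{9}$$
If all $|t_k|\le C\tau$, Taylor expansion gives
$$\psi(\boldsymbol t)=\exp\Big(-\frac\Gamma2\sum a_kt_k^2\Big)+O(\Gamma\tau^4). \tag{10}$$

**Step 2: a local limit theorem.** Put $\hat W=\boldsymbol S\cdot\bar{\boldsymbol x}$ and $V=\hat W+\sqrt{\sigma\Gamma}\,G$, with $G$ an independent standard Gaussian. Let $(U^\circ,V^\circ)$ be centered Gaussian with covariance
$$\Gamma\begin{pmatrix}\rho&\rho-v_0\\ \rho-v_0&\rho-v_0+\sigma\end{pmatrix},$$
whose eigenvalues are at least $c\sigma\Gamma$. Let $R^\circ$ be an independent uniform class modulo $m$. We claim that
$$(W,V)\ \text{ and }\ (\lfloor U^\circ\rceil_{R^\circ},V^\circ)\ \text{ are at negligible total variation distance.} \tag{11}$$

Fix $\boldsymbol x\in\mathcal A$. The characteristic function of $(W,V)$ on $[-\pi,\pi]\times\mathbb R$ is $\psi(\theta\boldsymbol x+\zeta\bar{\boldsymbol x})e^{-\sigma\Gamma\zeta^2/2}$. Its absolute integral over $|\zeta|>\Gamma^{-0.495}$ is smaller than any power of $1/\Gamma$.

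The same is true where $|\zeta|\le\Gamma^{-0.495}$ and $|\theta|>\tau$. Indeed, $\gcd\mathcal X=1$ gives $s\in\mathcal X$ with $\|\theta s\|\ge c\tau$. The coordinates with $x_k=s$ have total weight at least $c$, so (9) applies.

On the remaining region, (10) shows that the characteristic function is within $C\Gamma^{-0.08}$ of that of $(U^\circ,V^\circ)$. By Fourier inversion, the densities on $\mathbb Z\times\mathbb R$ differ by at most $C\Gamma^{-1.06}$. Rounding averages the Gaussian density over an interval of length $m$, which changes it by less than this. Sum and integrate over $|w|,|z|\le\Gamma^{0.51}$, and use Chebyshev's inequality outside. This proves (11).

**Step 3: part (a).** Here $(V,[W]_m)$ is a function of $(\boldsymbol S,G)$, so $\mathcal J\le I(W;Y|V,[W]_m)$. By (11), the latter is $j_m(v_+)+\varepsilon$, where
$$v_+=\rho-\frac{(\rho-v_0)^2}{\rho-v_0+\sigma}\le\min(v+\sigma,\rho).$$

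**Step 4: part (b).** Now $v_0\ge\delta/2>\sigma$. With another independent standard Gaussian $G'$, put
$$R=[W]_m,\qquad W'=\big\lfloor V+\sqrt{\Gamma(v_0-\sigma)}\,G'\big\rceil_R.$$
Let $Y'$ be the output for input $W'$. By (11), $(V,R)$ is at negligible distance from $(V^\circ,R^\circ)$. Hence
$$I(W';Y'|\boldsymbol S)\ge I(W';Y'|\boldsymbol S,G,R)=j_m(v_0-\sigma)+\varepsilon.$$
It remains to show that $(\boldsymbol S,W)$ and $(\boldsymbol S,W')$ are at negligible distance.

Let $F$ and $F'$ be the characteristic functions of $W$ and $W'$ given $\boldsymbol S$. Poisson summation gives
$$F'(\theta)=\sum_{\theta_0\in\frac{2\pi}m\mathbb Z}F(\theta_0)\,e^{it\hat W-\Gamma v_0t^2/2}\,\frac{\sin(mt/2)}{mt/2},\qquad t=\theta-\theta_0. \tag{12}$$
The terms with $|t|>\tau$ total less than any power of $1/\Gamma$. Below, $\theta_0$ is the point of $\frac{2\pi}m\mathbb Z$ nearest to $\theta$, and $\boldsymbol z=\boldsymbol x-\boldsymbol x'$.

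Suppose first that $|t|>\tau$. We have $\mathsf E|F(\theta)|^2=\mathsf E\psi(\theta\boldsymbol z)$. For a good pair, let $\mathcal V$ be the set of nonzero values taken by the $z_k$ with total weight at least $\delta/(8M)$. The other nonzero values have total weight at most $\delta/4$. By (8) and the hypothesis, $\mathcal V$ is nonempty and $\gcd\mathcal V$ divides $m$. Consequently
$$\tau\le\|m\theta\|\le C\max_{z\in\mathcal V}\|z\theta\|.$$
By (9), $|\psi(\theta\boldsymbol z)|\le e^{-c\delta\Gamma\tau^2}$. Including the pairs that are not good, $\mathsf E|F(\theta)|^2\le C\Gamma^{-0.7}$.

Suppose next that $|t|\le\tau$, and put $\gamma=e^{-\Gamma v_0t^2/2}$. Then $\mathsf E|F(\theta)-\gamma e^{it\hat W}F(\theta_0)|^2$ is the mean of
$$\psi(\theta_0\boldsymbol z+t\tilde{\boldsymbol x}-t\tilde{\boldsymbol x}')-\gamma\psi(\theta_0\boldsymbol z+t\tilde{\boldsymbol x})-\gamma\psi(\theta_0\boldsymbol z-t\tilde{\boldsymbol x}')+\gamma^2\psi(\theta_0\boldsymbol z). \tag{13}$$
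Consider a good pair and let $\mathcal K=\{k:\theta_0z_k\notin2\pi\mathbb Z\}$. If $\sum_{\mathcal K}p_k>\Gamma^{0.1}$, all four terms are at most $e^{-c\Gamma^{0.1}}$ in absolute value, by (9).

Otherwise, in each of the four products, the factors indexed by $\mathcal K$ multiply to $\psi(\theta_0\boldsymbol z)+O(\Gamma^{0.1}\tau)$. By (8) and (10), the remaining factors multiply to $\gamma^2,\gamma,\gamma,1$ respectively, up to $O(\Gamma^{-0.08})$. The leading terms in (13) cancel.

Combining the two ranges with (12),
$$\int_{-\pi}^\pi\mathsf E|F-F'|^2\,d\theta\le C(\tau\Gamma^{-0.08}+\Gamma^{-0.7})\le C\Gamma^{-0.57}.$$
By Parseval and Cauchy–Schwarz, the integers $|w|\le\Gamma^{0.51}$ contribute at most $C\Gamma^{-0.03}$ to the total variation distance. Chebyshev's inequality handles the rest. ∎

### C. A Penalized Problem

For a set $\mathcal R$ of chips, let $\mathcal D$ consist of $\boldsymbol T$ and the pairs $(\boldsymbol S_l,Y_l)$, $l\in\mathcal R$. Write $I_\nu$ for mutual information when $\boldsymbol X\sim\nu$, and $\mathrm{KL}(\nu)=\mathrm{KL}(\nu\|P^{\otimes K})$. Two versions are used.

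- In the *upper version*, $\nu=P^{\otimes K}$, and $\mathcal D$ also contains all $[X_k]_m$ for a fixed $m$.
- In the *lower version*, $\nu$ ranges over all laws on $\mathcal X^K$, and each pair $(\boldsymbol S_l,Y_l)$ is erased independently with probability $\lambda^{-2}$.

For an array $b$ with $1/\lambda\le b_{kg}\le C\lambda^5$, define
$$\mathcal E(\mathcal R,b)=\min_{\nu,\ h\ge0}\Big\{I_\nu(\boldsymbol X;\mathcal D,\boldsymbol O_h)+\sqrt\Gamma\,\mathrm{KL}(\nu)+\lambda^2|h-b|^2\Big\}, \tag{14}$$
where $|\cdot|$ is the Euclidean norm. The minimum exists by continuity and coercivity. Fix a minimizer $(\nu,h)$ and let $\mu$ be the resulting random posterior.

Put $\omega_{kg}=\mathsf{var}_\mu\, g(x_k)$. Denote the quantities of Section IV-B for chip $l$ by $v_{lg}$, $v_l$, $u_{ln}$ and $\mathcal J_l$. A star on $\omega$, $v$ or $u$ denotes its expectation.

By (6), the derivative of the objective is negative at $h_{kg}=0$. So $h$ is interior, and $b-h=\omega^*/(4\lambda^2)$. It follows that $b-1/\lambda\le h\le b$ and that, for every array $\Delta$,
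$$\lambda^2|h-b-\Delta|^2=\lambda^2|h-b|^2+\tfrac12\langle\Delta,\omega^*\rangle+\lambda^2|\Delta|^2. \tag{15}$$

Comparison with $(P^{\otimes K},b)$ gives $\mathrm{KL}(\nu)\le CK/\sqrt\Gamma$. Marton's inequality [21] provides a coupling of $\boldsymbol X\sim\nu$ and $\boldsymbol X^0\sim P^{\otimes K}$ with
$$\frac1K\sum_k\mathsf P\{X_k\ne X_k^0\}\le\sqrt{\frac{\mathrm{KL}(\nu)}{2K}}\le C\Gamma^{-1/4}. \tag{16}$$

**Lemma 2:** (a) In both versions, $\frac1L\sum_{l=1}^L\mathsf P\{\mu\text{ is not typical for }l\}$ is negligible.

(b) In the lower version, $\frac1L\sum_{l=1}^L\mathsf E(v^*_{lg}-v_{lg})_+$ is negligible for every $g$.

*Proof:* (a) The second derivative of the objective in the all-ones direction is nonnegative. By (6), the expected sum of all squared covariances is at most $C\lambda^2K$. Since $\sum_la_{lk}a_{lk'}\le\alpha/\Gamma$, the covariance sum in the definition of typicality has mean at most $C\lambda^2/\Gamma$, averaged over $l$.

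By (16), (1) and conditional Jensen, the frequency deviation has averaged mean at most $C\Gamma^{-1/4}$. Markov's inequality finishes (a).

(b) The idea is that if the local variances were often below their means, we could lower the objective by adapting $h$ and $\nu$ to that event.

Fix $g$ and a set $\mathcal Q$ of chips. Let
$$U=(U_l)_{l\in\mathcal Q},\qquad U_l=\mathbf 1\{v_{lg}<v_{lg}^*\}.$$
This is a function of $(\mathcal D,\boldsymbol O_h)$. For each value $u$, let $\nu_u$ be the law of $\boldsymbol X$ given $U=u$. Let $\Delta(u)$ be the array supported on the feature $g$, with
$$\Delta(u)_{kg}=\Gamma^{0.8}\sum_{l\in\mathcal Q}a_{lk}u_l.$$
Let $\boldsymbol O'_u$ be an observation at level $\Delta(u)$, using the same fresh noise for all $u$. Put
$$I_0=I_\nu(\boldsymbol X;\mathcal D,\boldsymbol O_h),\qquad I_1=I_\nu(\boldsymbol X;\mathcal D,\boldsymbol O_h,\boldsymbol O'_U).$$
Applying (7) conditionally on the data gives
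$$I_1\le I_0+\tfrac12\mathsf E\langle\Delta(U),\omega\rangle. \tag{17}$$

For a lower bound, let $\xi_u=-\log\nu_u(\boldsymbol X|\mathcal D,\boldsymbol O_h,\boldsymbol O_u')$. Here the posterior is computed from the prior $\nu_u$ and the original observation kernels, with $u$ held fixed.

Condition on $\boldsymbol X=\boldsymbol x$, where $\nu_u(\boldsymbol x)>0$. Up to a constant, $\xi_u$ is the logarithm of a $\nu_u$-average of likelihood ratios relative to $\boldsymbol x$. It is a function of independent chips, tests and Gaussian noises. By (4), changing one chip changes it by at most $C\lambda$. Changing one test changes it by at most $C$. In the Gaussian noises, its squared Lipschitz constant is at most $C\sum_{k,g'}(h+\Delta(u))_{kg'}$.

The bounded-differences and Gaussian concentration inequalities [21] make $\xi_u$ sub-Gaussian about its conditional mean $\bar\xi_u(\boldsymbol x)$, with variance proxy
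$$s^2=C(K\lambda^5+\Gamma^{0.8}|\mathcal Q|).$$
The maximum of $n$ such centered variables has mean at most $s\sqrt{2\log n}$. There are at most $2^{|\mathcal Q|}$ values of $u$. Since conditional entropy is at most cross entropy,
$$H_\nu(\boldsymbol X|\mathcal D,\boldsymbol O_h,\boldsymbol O'_U)\le\mathsf E\xi_U\le\mathsf E\bar\xi_U(\boldsymbol X)+s\sqrt{2|\mathcal Q|}.$$
By the definition of $\nu_u$,
$$\mathsf E\bar\xi_U(\boldsymbol X)=\sum_u\mathsf P\{U=u\}\,H_{\nu_u}(\boldsymbol X|\mathcal D,\boldsymbol O_{h+\Delta(u)}).$$
Concavity of entropy now yields
$$I_1\ge\sum_u\mathsf P\{U=u\}\,I_{\nu_u}(\boldsymbol X;\mathcal D,\boldsymbol O_{h+\Delta(u)})-s\sqrt{2|\mathcal Q|}. \tag{18}$$

Each pair $(\nu_u,h+\Delta(u))$ competes in (14). Moreover,
$$\mathsf E\,\mathrm{KL}(\nu_U)-\mathrm{KL}(\nu)=I(\boldsymbol X;U)\le|\mathcal Q|.$$
Minimality, together with (15), (17) and (18), gives
$$\tfrac12\mathsf E\langle\Delta(U),\omega^*-\omega\rangle\le\lambda^2\mathsf E|\Delta(U)|^2+\sqrt\Gamma\,|\mathcal Q|+s\sqrt{2|\mathcal Q|}. \tag{19}$$

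Average (19) over sets $\mathcal Q$ that contain each chip independently with probability $\Gamma^{-0.9}$. The left side becomes $\frac12\Gamma^{-0.1}\sum_l\mathsf E(v_{lg}^*-v_{lg})_+$. On the right, the average of $\mathsf E|\Delta(U)|^2$ is at most
$$\Gamma^{1.6}K(\alpha^2\Gamma^{-1.8}+\alpha\Gamma^{-1.9})\le CL\Gamma^{-0.2}.$$
The other two terms average to at most $CL\Gamma^{-0.4}$, since $K\le\lambda^2L$. Dividing by $L\Gamma^{-0.1}$ proves (b). ∎

If nonnegative numbers indexed by the chips have a negligible average, then every set of at least $L/\lambda^2$ chips contains one whose number is negligible. This is how Lemma 2 will be used.

### D. The Upper Bound

If $m=0$ or $\eta>\lambda$, then $i_m(\eta)\ge H(X)-C/\lambda$ and the bound is trivial. Otherwise put $r=\eta/\alpha\le\lambda^3$ and use the upper version of (14).

Start with $\mathcal R=\emptyset$ and $b_{kg}=1/\lambda+\eta\mathbf 1\{g=\mathrm{id}\}$. Taking $h=b$ gives
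$$\mathcal E(\emptyset,b)\le\sum_k\big[i_m(\eta)+e_kI(X;T|Z_{m,\eta})\big]+CK/\lambda.$$

While at least $L/\lambda^2$ chips lie outside $\mathcal R$, Lemma 2 provides one such chip $l$ for which $\mu$ is typical except with negligible probability. By Lemma 1(a), adding it increases the mutual information by
$$\mathsf E\mathcal J_l(\mu)\le\varphi_m(r)+\tfrac r2(v_l^*+\sigma)+\varepsilon.$$
At the same time, subtract $ra_{lk}$ from each $b_{k,\mathrm{id}}$. By (15), at the old minimizer the penalty changes by $-rv_l^*/2+\varepsilon$. So $\mathcal E$ increases by at most $\varphi_m(r)+C/\lambda$. The constraint $b\ge1/\lambda$ is preserved, because $\sum_lra_{lk}=\eta$.

When the procedure stops, the omitted chips carry at most $3L/\lambda$ nats. Thus $\mathcal E\ge I(\boldsymbol X;\boldsymbol Y,\boldsymbol T|\underline{\boldsymbol S})-3L/\lambda$. There were at most $L$ steps and $\varphi_m\ge0$, which proves the upper bound.

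### E. The Lower Bound

Use the lower version of (14). Start with all chips in $\mathcal R$ and $b\equiv1/\lambda$, so that
$$\mathcal E(\mathcal R,b)\le I(\boldsymbol X;\boldsymbol Y,\boldsymbol T|\underline{\boldsymbol S})+CK/\lambda. \tag{20}$$

*1) Choosing a chip.* Suppose $|\mathcal R|\ge L/\lambda^2$. By Lemma 2 there is $l\in\mathcal R$ such that, except with negligible probability,
$$\mu\text{ is typical for }l\quad\text{and}\quad v_{lg}\ge v_{lg}^*-\sigma^2\text{ for all }g. \tag{21}$$
Let $\mu^-$ be the posterior without chip $l$. It equals $\mu$ whenever that chip is erased, which is an independent event of probability $\lambda^{-2}$. Hence $\mu^-$ also satisfies (21), with the same starred numbers, except with negligible probability.

*2) Choosing a modulus.* Let $m_l$ be the least common multiple of all $n\in\mathcal M$ with $u_{ln}^*\le2\delta$. This set contains $n=1$. Set $m_l=0$ if it contains $0$ or if the multiple exceeds $M$. Congruence modulo an integer greater than $M$ is equality on $\mathcal X$. A union bound therefore gives $u^*_{lm_l}\le C\delta$ in all cases.

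If $m_l\ge1$, every $n\in\mathcal M$ not dividing $m_l$ has $u_{ln}^*>2\delta$. In particular $v_l^*>\delta$. Lemma 1(b) and (21) give
$$\mathsf E\mathcal J_l(\mu^-)\ge j_{m_l}(v_l^*-2\sigma)-\varepsilon.$$
Apply (5) at $v_l^*-2\sigma\in[\delta/2,\rho]$. We obtain $0\le r_l\le C\lambda^5$ such that
$$\mathsf E\mathcal J_l(\mu^-)\ge\varphi_{m_l}(r_l)+\tfrac12\big(r_lv_l^*+\lambda^3u_{lm_l}^*\big)-C/\lambda. \tag{22}$$
If $m_l=0$, (22) holds with $r_l=0$, since its left side is nonnegative.

*3) Removing the chip.* Remove $l$ from $\mathcal R$. Add $r_la_{lk}$ to $b_{k,\mathrm{id}}$, and add $\lambda^3a_{lk}$ to $b_{kg}$ for each $g\in\mathcal G_{m_l}$. By (1), $b\le C\lambda^5$ throughout.

At the old minimizer, the mutual information drops by $(1-\lambda^{-2})\mathsf E\mathcal J_l(\mu^-)$. By (15), the penalty rises by $\frac12(r_lv_l^*+\lambda^3u^*_{lm_l})+\varepsilon$. By (22), $\mathcal E$ drops by at least $\varphi_{m_l}(r_l)-C/\lambda$.

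Repeat until $|\mathcal R|<L/\lambda^2$. Give the remaining chips $(m_l,r_l)=(1,0)$, noting that $\varphi_1(0)\le3\lambda$. If $(\nu,h)$ is the final minimizer, (20) yields
$$I(\boldsymbol X;\boldsymbol Y,\boldsymbol T|\underline{\boldsymbol S})\ge I_\nu(\boldsymbol X;\boldsymbol T,\boldsymbol O_h)+\sum_l\varphi_{m_l}(r_l)-CK/\lambda. \tag{23}$$

*4) Evaluating the result.* The observations on the right act on the symbols separately. The marginals of $\nu$ satisfy $\sum_kH(\nu_k)-H(\nu)\le\mathrm{KL}(\nu)$. Using also (16) and continuity in the input law on a finite alphabet,
$$I_\nu(\boldsymbol X;\boldsymbol T,\boldsymbol O_h)\ge\sum_kI_k-K\varepsilon,$$
where $I_k$ is the information in the observations of symbol $k$ under the prior $P$.

Put $w_{lk}=a_{lk}/\alpha$, so that $\sum_lw_{lk}=1$. Put also $\bar w_{km}=\sum_{l:m_l=m}w_{lk}$. Since $h\ge b-1/\lambda$, symbol $k$ is observed at SNR at least $\sum_lw_{lk}\alpha r_l$. For $m\ne1$, the indicators in $\mathcal G_m$ are observed at SNR at least $\alpha\lambda^3\bar w_{km}\ge\lambda\bar w_{km}$. By Fano's inequality, they leave at most $Ce^{-c\lambda\bar w_{km}}$ nats of uncertainty about $[X_k]_m$. This last bound is trivial for $m=1$.

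By (6), information is concave in the SNR. Hence
$$I_k\ge\sum_lw_{lk}\big[i_{m_l}(\alpha r_l)+e_kI(X;T|Z_{m_l,\alpha r_l})\big]-C\sum_m\bar w_{km}e^{-c\lambda\bar w_{km}}.$$
The last term is $O(1/\lambda)$. Finally, $\sum_l\varphi_{m_l}(r_l)=\sum_{k,l}w_{lk}\,\alpha\varphi_{m_l}(r_l)$. The right side of (23) is therefore at least
$$\sum_{k,l}w_{lk}\Phi_{e_k}(m_l,\alpha r_l)-\frac{CK}\lambda\ \ge\ \sum_k\Phi_{e_k}^*-\frac{CK}\lambda.$$
This proves Proposition 1 and Theorem 1. ∎

### F. Proof of Theorem 2

Fix a test. For a law $\mu$ on $\mathcal X$, let $\Psi(\mu)=I_\mu(X;T)\le\log2$. Then $I(X;T|Z_{m,\eta})=\int\Psi\,d\pi_{m,\eta}$. Denote its value at $(m^*,\eta^*)$ by $\Psi^*$.

Let $\zeta>0$. By asymptotic uniqueness there is $e\in(0,1)$ such that, for large $\Gamma$, every pair with $\Phi\le\Phi^*+e$ has $\int\Psi\,d\pi_{m,\eta}\ge\Psi^*-\zeta$. It follows that
$$\Phi_e^*\ge\Phi^*+e(\Psi^*-\zeta).$$

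Test the symbols in an arbitrary set $B$ with probability $e$ each. Given the outputs and the disclosed symbols, the tests carry at most $e\sum_{k\in B}\mathsf E\Psi(\mu_k)$ nats, by conditional independence. The disclosed symbols carry only $o(K)$ nats. So Proposition 1 shows that the tests carry at least $|B|(\Phi_e^*-\Phi^*)-o(K)$. Take $B=\{k:\mathsf E\Psi(\mu_k)<\Psi^*\}$ and then let $\zeta\to0$. This gives
$$\sum_k\big(\Psi^*-\mathsf E\Psi(\mu_k)\big)_+=o(K). \tag{24}$$

For the other direction, let $A(e)=I(\boldsymbol X;\boldsymbol Y,\boldsymbol T|\underline{\boldsymbol S})$ with all $e_k=e$. Its derivative is the sum over $k$ of the information in a test of $X_k$, given the outputs and the other observed tests. For $e\le e_0:=\lambda^{-1/2}$, those other tests can be simulated from the disclosed symbols. Thus $A'(e)\ge\sum_k\mathsf E\Psi(\mu_k)$. Apply Proposition 1 at a pair with $\Phi\le\Phi^*+1/\lambda$ to get
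$$\sum_k\mathsf E\Psi(\mu_k)\le\frac{A(e_0)-A(0)}{e_0}\le K\Psi^*+o(K).$$
Together with (24), this shows that
$$\frac1K\sum_k\Big|\mathsf E\Psi(\mu_k)-\int\Psi\,d\pi_{m^*,\eta^*}\Big|\to0. \tag{25}$$

The continuous functions $\Psi$ on the simplex that satisfy (25) form a uniformly closed linear space. It contains the affine functions, because posteriors average to $P$. It therefore contains $H_2(\langle\mu,q\rangle)$ for every $q$, where $H_2$ is the binary entropy.

Differentiate $n\ge2$ times along $q=\frac13+tz$ at $t=0$. Since $H_2^{(n)}(1/3)\ne0$, the space contains $\langle\mu,z\rangle^n$ for every $z$. Hence it contains all polynomials, and so all continuous functions. The 1-Lipschitz functions are totally bounded modulo constants, and the theorem follows. ∎

### G. Proof of Theorem 3

By Lindeberg's theorem, $U_l=W_l/\sqrt\Gamma$ converges in law to $\mathcal N(0,\rho)$, uniformly in $l$. Since $\mathsf EU_l^2=\rho$, the squares are uniformly integrable. We make three approximations, each changing both terms of (3) by an arbitrarily small amount in the limit.

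*1) Finite outputs.* Quantize $Y$ by increasing finite partitions that generate its $\sigma$-field. The corresponding divergences satisfy $D_n\uparrow D$. Using $f_0$ conditioned on each cell as a reference law, the information lost is at most $\sum_l\mathsf E(D-D_n)(U_l)$. By regularity, each term converges to $\mathsf E(D-D_n)(\sqrt\rho\,G_0)$, which tends to zero with $n$. The same number bounds the loss in $j(v)$ for every $v$. So we may assume a finite output alphabet.

For such an alphabet, Fano's inequality gives a comparison rule. If two systems are coupled so that corresponding chips differ with small probability, their informations per chip are close. The rule also applies to $j$.

*2) A smooth channel.* Convolve $f(y|\cdot)$ with a narrow Gaussian density, and mix in a little of the uniform output law. By almost everywhere continuity and the comparison rule, we may assume that $f$ is Lipschitz and bounded below.

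Then $\mathrm{KL}(f(\cdot|u)\|f(\cdot|u'))\le C_f(u-u')^2$, so $j(v)\le C_fv$. Consequently $\sup_v\{\alpha j(v)-\eta v/2\}=0$ for $\eta\ge\eta_0:=2C_f\bar\alpha$. The infimum in (3) may be restricted to $[0,\eta_0]$.

*3) Lattice inputs and thinning.* Replace $X$ by a function $X'$ of $X$ that takes finitely many values in a lattice, has $\mathsf EX'^2=\rho$, and is close to $X$ in $L^2$. Delete each matrix entry independently with a small probability $\kappa$, and normalize by $\sqrt{(1-\kappa)\Gamma}$. Each $U_l$ changes little in $L^2$, so the comparison rule applies.

Splitting $N$ into independent parts with variances $1-t$ and $t$ gives
$$i_X(\eta)\le i_{X'}\Big(\frac\eta{1-t}\Big)+\frac{\eta\,\mathsf E(X-X')^2}{2t},$$
and the same with $X$ and $X'$ exchanged. Thus $i$ changes little, uniformly on $[0,\eta_0]$.

Theorem 1 now applies after rescaling the lattice, which leaves the variational expression unchanged. Rounding moves the normalized channel input by $O(\Gamma^{-1/2})$. Hence $j_m\to j$ uniformly for every $m\ge1$. Since $i_m\ge i_1$, the choice $m=1$ is asymptotically best among these. The choice $m=0$ gives $H(X')\ge i_{X'}(\eta_0)$ and is no better. This proves (3). ∎
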